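# The Bernoulli decomposition by a contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the Bernoulli theorem, the index set $T\subset\ell^2$ of a bounded Bernoulli process admits a map $\pi$ which moves points by a bounded amount in $\ell^1$ and sends $T$ to the index set of a bounded Gaussian process. We ask how regular $\pi$ can be. We prove that, at the cost of a universal factor in both bounds, $\pi$ can be chosen $1$-Lipschitz for the Euclidean distance. No other $\ell^q$ distance has this property. For subsets of $\mathbb R^n$ and a fixed, sufficiently large factor, the best $\ell^q$ Lipschitz constant that can be guaranteed is of order $n^{|1/2-1/q|}$.

## 1. Introduction

Let $\varepsilon_i$ be independent random signs and $g_i$ independent standard normal variables. For $t\in\ell^2$ and a nonempty set $T\subset\ell^2$ put
$$X_t=\sum_{i\ge1}t_i\varepsilon_i,\qquad b(T)=\mathbf E\sup_{t\in T}X_t,\qquad g(T)=\mathbf E\sup_{t\in T}\sum_{i\ge1}t_ig_i,$$
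where expected suprema are understood as suprema over finite subsets. We write $B_1$ for the unit ball of $\ell^1$ and $K$ for universal constants, which may differ at each occurrence. For $1\le q\le\infty$, let $\mathrm{Lip}_q(f)$ be the Lipschitz constant of $f$ when $\|\cdot\|_q$ is used on both sides. A *contraction* is a map with $\mathrm{Lip}_2(f)\le1$. By the Sudakov–Fernique inequality, contractions satisfy
$$g(f(T))\le g(T).\tag{1}$$

Call $\pi:T\to\ell^2$ a *$C$-decomposition* of $T$ if
$$\sup_{t\in T}\|t-\pi(t)\|_1\le Cb(T),\qquad g(\pi(T))\le Cb(T).$$
In this language the Bernoulli theorem of Bednorz and Latała [3] reads as follows.

**Theorem 1.** *Every nonempty $T\subset\ell^2$ with $b(T)<\infty$ has a $K$-decomposition.*

The theorem says nothing about how $\pi(t)$ depends on $t$. Bednorz [2] points to the lack of a canonical $\pi$ as the obstacle to comparing Bernoulli processes, and transports the underlying partitions instead (see also [4]). The Oleszkiewicz problem, which motivated [2], has since been solved through the convex order [5]. There are also new proofs of Theorem 1 [6, 13] and an extension to log-concave tails [10]. As far as we know, none of these works gives a Lipschitz bound for $\pi$, even for finite sets.

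In view of (1), contractions are the natural maps for making a Gaussian process smaller. We ask whether they already suffice in Theorem 1. Our main result is that they do.

**Theorem 2.** *Let $T\subset\ell^2$ be nonempty and $b(T)<\infty$. There is a map $\pi:\ell^2\to\ell^2$ such that $g(\pi(T))\le Kb(T)$ and*
$$\|\pi(s)-\pi(t)\|_2\le\|s-t\|_2,\qquad\|t-\pi(t)\|_1\le Kb(T)\qquad\text{for all }s,t\in\ell^2.$$

The Lipschitz constant $1$ cannot be lowered. Indeed, for $T=\{0,t\}$ with $t=n^{-1/2}(1,\dots,1)\in\mathbb R^n$, every $C$-decomposition has $\langle\pi(t)-\pi(0),t\rangle\ge1-2Cn^{-1/2}$.

Theorem 1 gives $T\subset S+Kb(T)B_1$ with $g(S)\le Kb(T)$. Hence Theorem 2 follows from the next statement, in which the two parts are controlled separately.

**Theorem 3.** *Let $S\subset\ell^2$ be nonempty, $g(S)<\infty$ and $a\ge0$. There is a contraction $\pi:\ell^2\to\ell^2$ such that*
$$\sup_{t\in\ell^2}\|t-\pi(t)\|_1\le Ka,\qquad g(\pi(S+aB_1))\le Kg(S).$$

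For $S=\{0\}$ one can subtract from $t$ its nearest point in $aB_1$. For general $S$ the difficulty is that corrections are needed on many scales, while none of the three bounds may deteriorate with the number of scales.

It is natural to ask for more, for instance that $\pi$ be Lipschitz in $\ell^1$ as well. For $T\subset\mathbb R^n$, Theorem 2 followed by the projection onto $\mathbb R^n$ gives a $K$-decomposition with $\mathrm{Lip}_q(\pi)\le n^{|1/2-1/q|}$ for all $q$. This crude bound has the right order.

**Theorem 4.** *For every $C\ge1$ there are $c=c(C)>0$ and $n_0=n_0(C)$ with the following property. For each $n\ge n_0$ there is a symmetric compact convex set $T\subset\mathbb R^n$, $T\neq\{0\}$, such that every $C$-decomposition $\pi:T\to\mathbb R^n$ satisfies*
$$\mathrm{Lip}_q(\pi)\ge c\,n^{|1/2-1/q|}-1,\qquad1\le q\le\infty.$$

In particular, a decomposition cannot always satisfy the comparison of all moments considered in [2] with a universal constant. The exact loss is as follows.

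**Corollary 1.** *The map of Theorem 2 satisfies*
$$\|X_{\pi(s)}-X_{\pi(t)}\|_p\le\sqrt p\,\|X_s-X_t\|_p,\qquad p\ge2.$$
*For the set of Theorem 4 and $p=n$, no $C$-decomposition $\pi:T\to\mathbb R^n$ satisfies this inequality on $T$ with $\sqrt p$ replaced by a number smaller than $(c\sqrt p-1)/2$.*

**Proof.** The first part is Khintchine's inequality. For the second, use Theorem 4 with $q=1$ and the bounds $\frac12\|t\|_1\le\|X_t\|_n\le\|t\|_1$, valid for $t\in\mathbb R^n$. ∎

We prove Theorem 3 in Section 2 and Theorem 4 in Section 3.

## 2. Proof of the main result

As in Liu and Zadik [13], we first fix the law of the index and later remove it by a minimax argument. For a fixed law, the contraction is a composition of explicit proximal steps, one for each scale. The key point is Lemma 2, which shows that a step creates little complexity on finer scales.

Let $F$ be a finite set and let $\tau$ be a random element of $F$ whose law $\mu$ charges every point. We identify a map $f:F\to\mathbb R^n$ with the random vector $f(\tau)$. These maps form a Euclidean space $\mathcal H$ with
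$$(f,f')=\mathbf E\langle f,f'\rangle,\qquad\|f\|=(f,f)^{1/2}.$$
Let $G$ be a standard Gaussian vector in $\mathbb R^n$, with law $\gamma$. Let $\mathcal K\subset\mathcal H$ consist of the maps $\mathbf E(G\mid\tau)$ obtained from all couplings of $\tau$ and $G$. The set $\mathcal K$ contains $0$. It is convex and compact, because the families $(\mathbf P(\tau=t\mid G))_{t\in F}$ form a weakly compact convex subset of $L^2(\gamma)^F$. Its support function is Fernique's functional
$$w(f)=\max_{z\in\mathcal K}(z,f).$$

An *observation* is a finite-dimensional random vector $Z$ jointly distributed with $\tau$. We write $I(Z)$ for the mutual information of $\tau$ and $Z$. Observations chosen separately, and the vector $G$ of a coupling, are realized as conditionally independent given $\tau$. Then $I(Z_1,Z_2)\le I(Z_1)+I(Z_2)$. Put
$$C_Z(f,f')=\big(f-\mathbf E(f\mid Z),\,f'-\mathbf E(f'\mid Z)\big),\qquad V_Z(f)=C_Z(f,f).$$
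If $\tau'$ is a conditionally independent copy of $\tau$ given $Z$, then
$$C_Z(f,f')=\tfrac12\mathbf E\langle f(\tau)-f(\tau'),f'(\tau)-f'(\tau')\rangle.\tag{2}$$
We measure the complexity of $f$ on the scale $r>0$ by
$$H(f,r)=\inf_Z\big(I(Z)+r^{-2}V_Z(f)\big).$$
This is nonincreasing in $r$ and at most $\min\{\log|F|,r^{-2}\|f\|^2\}$.

Let $Y_r=f+rG'$, where $G'$ is an independent standard Gaussian vector. We use the identity of Guo, Shamai and Verdú [9] and its consequence:
$$I(Y_r)=\int_r^\infty V_{Y_s}(f)\,\frac{ds}{s^3},\qquad V_{Y_r}(f)\le2r^2I(Y_r).\tag{3}$$
The inequality holds because $V_{Y_s}(f)$ is nondecreasing in $s$.

The first lemma is known. Its second part is an information-theoretic form of the majorizing measure theorem (see Liu [12]), and the proof of the last inequality follows Zadik [16].

**Lemma 1.** *For $z\in\mathcal K$, $f\in\mathcal H$ and any observation $Z$,*
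$$\|\mathbf E(z\mid Z)\|^2\le2I(Z),\tag{4}$$
$$\tfrac16w(f)\le\int_0^\infty H(f,r)\,dr\le4g(f(F)).\tag{5}$$

**Proof.** We have $\mathbf E(z\mid Z)=\mathbf E(G\mid Z)$. A law with mean $m$ has relative entropy at least $\|m\|_2^2/2$ with respect to $\gamma$. Apply this to the law of $G$ given $Z$ and average. The data processing inequality then gives (4).

Next let $s_k=2^{-k}$. Take observations $Z_k$, $|k|\le N$, such that $Z_{-N}$ is constant and $Z_N$ determines $\tau$. Put $\alpha_k=I(Z_k)+s_k^{-2}V_{Z_k}(f)$. Let $z_k,f_k$ be the conditional expectations of $z,f$ given $Z_{-N},\dots,Z_k$. Then
$$\|z_k\|^2\le2\sum_{l\le k}\alpha_l,\qquad\|f_k-f_{k-1}\|^2\le s_{k-1}^2\alpha_{k-1}.$$
Since $\mathbf Ez=0$,
$$(z,f)=\sum_{k>-N}(z_k,f_k-f_{k-1})\le\sum_{k>-N}\Big(\frac{s_k}2\|z_k\|^2+\frac{\|f_k-f_{k-1}\|^2}{2s_k}\Big)\le3\sum_ks_k\alpha_k.$$
The terms with $k=\pm N$ tend to zero as $N\to\infty$. Optimizing the other observations, we get
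$$w(f)\le3\sum_{k\in\mathbb Z}s_kH(f,s_k)\le6\int_0^\infty H(f,r)\,dr.$$

Finally, testing $H(f,r)$ with $Y_r$ and using (3),
$$\int_0^\infty H(f,r)\,dr\le2\int_0^\infty V_{Y_r}(f)\,\frac{dr}{r^2}=2\int_0^\infty V_{Y_{1/\beta}}(f)\,d\beta.$$
Consider the piecewise linear random function
$$\varphi(\beta)=\max_{y\in f(F)}\Big(\langle G',y-f(\tau)\rangle-\frac\beta2\|y-f(\tau)\|_2^2\Big).$$
The maximum is attained at the point $\hat f_\beta$ of $f(F)$ nearest to $Y_{1/\beta}$, and $\varphi'(\beta)=-\frac12\|\hat f_\beta-f(\tau)\|_2^2$ almost everywhere. Also $\varphi(\infty)=0$ and $\mathbf E\varphi(0)=g(f(F))$. As $V_{Y_{1/\beta}}(f)\le\mathbf E\|\hat f_\beta-f(\tau)\|_2^2$, the integral over $\beta$ is at most $2g(f(F))$. ∎

We also need Fathi's transport form of the functional Santaló inequality [7]. If one of the probability measures $\nu,\nu'$ on $\mathbb R^n$ is centred, then
$$W_2(\nu,\nu')^2\le2\,\mathrm{KL}(\nu\,|\,\gamma)+2\,\mathrm{KL}(\nu'\,|\,\gamma).$$
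Write $\mathrm{Ent}$ for differential entropy, and let $U,U'$ have finite second moments and finite entropies. Expanding both sides for the laws of $U-\mathbf EU$ and $U'$ gives
$$\mathrm{Ent}(U)+\mathrm{Ent}(U')\le2\,\mathrm{Ent}(G)-n+\sup\mathbf E\langle U-\mathbf EU,U'\rangle,\tag{6}$$
where the supremum is over couplings of $U$ and $U'$.

**Lemma 2.** *Suppose that $z\in\mathcal K$, $h\in\mathcal H$ and $(z,h)=w(h)$. Then*
$$\langle z(s)-z(t),h(s)-h(t)\rangle\ge0,\qquad s,t\in F.\tag{7}$$
*Moreover, for every observation $Z$ and all $0<r'\le r$,*
$$H(h,r)\le4I(Z)+3r^{-1}C_Z(z,h),\tag{8}$$
$$H(h,r')\le4(r/r')^{1/2}\big(H(h,r)+48\|z\|^2\big).\tag{9}$$

**Proof.** Let $\kappa$ be a joint law of $(\tau,G)$ which represents $z$. For a probability $\nu$ on $F$, let $\kappa_\nu$ be the law with first marginal $\nu$ and the same conditional laws of $G$ given $\tau$ as $\kappa$. Then $\kappa_\nu$ maximizes $\int\langle h(t),x\rangle\,d\kappa'(t,x)$ among all laws $\kappa'$ with its two marginals. Indeed, $\kappa+\delta(\kappa'-\kappa_\nu)$ is a coupling of $\mu$ and $\gamma$ for $\delta=\min_t\mu(t)$, and $\kappa$ is optimal. Taking $\nu$ uniform on $\{s,t\}$ and $\kappa'$ the product of the marginals gives (7).

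Let $Y=r^{-1}h+G'$, with $G'$ independent of $(\tau,G,Z)$. We apply (6) to $G$ and $Y$ conditionally on $Z$. The conditional law of $(\tau,G)$ is $\kappa_\nu$, where $\nu$ is the conditional law of $\tau$. In any coupling of the conditional laws of $G$ and $Y$ we may write $Y=r^{-1}h(\tilde\tau)+\tilde G$, where $(\tilde\tau,\tilde G)$ has law $\nu\otimes\gamma$. By the optimality of $\kappa_\nu$ and the inequality $2\langle G,\tilde G\rangle\le\|G\|_2^2+\|\tilde G\|_2^2$, the supremum in (6) is at most
$$r^{-1}\mathbf E\big(\langle G-\mathbf E(G\mid Z),h\rangle\mid Z\big)+\tfrac12\mathbf E\big(\|G\|_2^2\mid Z\big)+\tfrac n2.$$
Averaging over $Z$, we obtain
$$\mathrm{Ent}(G\mid Z)+\mathrm{Ent}(Y\mid Z)\le2\,\mathrm{Ent}(G)+r^{-1}C_Z(z,h).$$

Data processing gives $\mathrm{Ent}(G\mid Z)\ge\mathrm{Ent}(G)-I(Z)$. Also $\mathrm{Ent}(Y\mid Z)=\mathrm{Ent}(G)+J$, where $J$ is the conditional mutual information of $\tau$ and $Y$ given $Z$. Therefore
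$$J\le I(Z)+r^{-1}C_Z(z,h).$$
For $Z'=(Z,Y)$ we have $I(Z')=I(Z)+J$. Applying (3) conditionally on $Z$ gives $V_{Z'}(h)\le2r^2J$. Hence $H(h,r)\le I(Z)+3J$, and (8) follows.

To get (9), note that
$$3r^{-1}C_Z(z,h)\le3r^{-1}\|z\|V_Z(h)^{1/2}\le4(16r)^{-2}V_Z(h)+144\|z\|^2.$$
Thus (8) yields $H(h,r)\le4H(h,16r)+144\|z\|^2$ for all $r>0$. The nonincreasing function $\tilde H(r)=H(h,r)+48\|z\|^2$ therefore satisfies $\tilde H(r)\le4\tilde H(16r)$. Iterate this $\lceil\log_{16}(r/r')\rceil$ times, starting from $r'$. ∎

What matters in (9) is that the exponent $1/2$ is smaller than $1$. We can now construct the contraction for a fixed law.

**Proposition 1.** *Let $u,v\in\mathcal H$, $x=u+v$ and $\lambda>0$. There is $y\in\mathcal H$ such that $\|y(s)-y(t)\|_2\le\|x(s)-x(t)\|_2$ for $s,t\in F$ and*
$$w(y)+\lambda\mathbf E\|x-y\|_1\le K_0\big(g(u(F))+\lambda\mathbf E\|v\|_1\big),$$
*where $K_0$ is a universal constant.*

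**Proof.** Put $D=g(u(F))+\lambda\mathbf E\|v\|_1$, $R=2^{24}$ and $r_j=R^{-j}$ for $j\in\mathbb Z$.

*Step 1: the construction.* Choose $j_0$ so that $\|x(t)\|_\infty\le\lambda r_{j_0}$ for all $t$, and set $x_j=x$ for $j\le j_0$. Given $x_j$, let $z_j$ be the unique maximizer over $\mathcal K$ of
$$\Phi_j(z)=(z,x_j)-\lambda r_j\mathbf E\|z\|_1-\frac{r_j}2\|z\|^2,$$
and put $x_{j+1}=x_j-r_jz_j$. This is consistent, since $z_j=0$ for $j\le j_0$. As $\mathcal K$ is bounded, the limit $y=\lim_{j\to\infty}x_j$ exists. It depends only on $x$, $\mu$ and $\lambda$, and not on the splitting $x=u+v$.

The optimality condition for $z_j$ says that
$$x_j-r_jz_j=x_{j+1}=h_j+\lambda r_j\sigma_j.\tag{10}$$
Here $h_j$ lies in the normal cone of $\mathcal K$ at $z_j$, that is, $(z_j,h_j)=w(h_j)$. The numbers $\sigma_j(t)_i$ belong to $[-1,1]$ and equal $\operatorname{sgn}z_j(t)_i$ whenever $z_j(t)_i\ne0$. For $j\le j_0$ we take $h_j=0$.

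Inequality (7) holds for the pair $z_j,h_j$ by Lemma 2, and it holds for $z_j,\sigma_j$ coordinate by coordinate. Hence it holds for $z_j,x_{j+1}$. Since $x_j=x_{j+1}+r_jz_j$, it follows that
$$\|x_{j+1}(s)-x_{j+1}(t)\|_2\le\|x_j(s)-x_j(t)\|_2.$$
This proves the first assertion. For the second, put
$$p_j=H(x_j,r_j),\qquad\Sigma=\sum_{j\in\mathbb Z}r_jp_j.$$
The sum is finite, because $p_j\le\log|F|$ for all $j$ and $p_j\le r_j^{-2}\|x\|^2$ for $j\le j_0$.

*Step 2: one scale.* By (10), for any observation $Z$,
$$r_jV_Z(z_j)+C_Z(z_j,h_j)+\lambda r_jC_Z(z_j,\sigma_j)=C_Z(z_j,x_j)\le\frac{r_j}2V_Z(z_j)+\frac{V_Z(x_j)}{2r_j}.$$
All terms on the left are nonnegative by (2) and (7). Hence
$$V_Z(z_j)+2r_j^{-1}C_Z(z_j,h_j)\le r_j^{-2}V_Z(x_j).$$
Combining this with (4) and with (8), and optimizing over $Z$, we get
$$\|z_j\|^2\le2p_j,\qquad H(h_j,r_j)\le4p_j.\tag{11}$$
Now (9) gives
$$H(h_k,r_j)\le400R^{(j-k)/2}p_k,\qquad k<j.\tag{12}$$

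*Step 3: summing over scales.* By (10), $x_{k+1}(t)_i$ is the point of the interval
$$[h_k(t)_i-\lambda r_k,\ h_k(t)_i+\lambda r_k]$$
nearest to $x_k(t)_i$. Fix $i$ and $j$. Let $\psi_t:\mathbb R\to\mathbb R$ be the composition of the projections onto these intervals, taken in increasing order of $k$ for $\min\{j_0,j-1\}\le k<j$. Then $x_j(t)_i=\psi_t(x(t)_i)$.

The function $\psi_t$ is $1$-Lipschitz, and its range has length at most $\theta_j=2\lambda Rr_j$. The median of three numbers is $1$-Lipschitz for the maximum norm, so by induction
$$\sup|\psi_s-\psi_t|\le\max_{k<j}|h_k(s)_i-h_k(t)_i|.$$
Consequently $|x_j(s)_i-x_j(t)_i|$ is at most
$$|u(s)_i-u(t)_i|+(|v(s)_i|\wedge\theta_j)+(|v(t)_i|\wedge\theta_j)+\max_{k<j}|h_k(s)_i-h_k(t)_i|.$$
Put $a_j=\mathbf E\sum_i(|v_i|\wedge\theta_j)^2$. Squaring, summing over $i$ and using (2), we find
$$V_Z(x_j)\le4V_Z(u)+4a_j+4\sum_{k<j}V_Z(h_k).$$
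Let $Z$ consist of one observation for $u$ and one for each of the finitely many nonzero $h_k$, $k<j$. Optimizing them separately gives
$$p_j\le4H(u,r_j)+4r_j^{-2}a_j+4\sum_{k<j}H(h_k,r_j).\tag{13}$$

By (5), $\sum_jr_jH(u,r_j)\le8g(u(F))$. For $\alpha\ge0$, splitting the sum at $\theta_j=\alpha$ gives $\sum_j(\alpha\wedge\theta_j)^2/\theta_j\le4\alpha$. Hence $\sum_ja_j/r_j\le8\lambda R\,\mathbf E\|v\|_1$. Multiply (13) by $r_j$, sum over $j$ and use (12). The result is
$$\Sigma\le32RD+\frac{1600}{\sqrt R-1}\Sigma\le32RD+\frac12\Sigma.$$
Thus $\Sigma\le64RD$.

*Step 4: the Gaussian part.* By (11) and the Cauchy–Schwarz inequality,
$$\|y-x_j\|^2\le\Big(\sum_{k\ge j}r_k\sqrt{2p_k}\Big)^2\le4r_j^{1/2}\sum_{k\ge j}r_k^{3/2}p_k.$$
Therefore $\sum_jr_j^{-1}\|y-x_j\|^2\le8\Sigma$. Also $H(y,r_j)\le2p_j+2r_j^{-2}\|y-x_j\|^2$. So (5) yields
$$w(y)\le6R\sum_jr_jH(y,r_j)\le108R\Sigma.$$

*Step 5: the $\ell^1$ part.* Let $M_j=\Phi_j(z_j)$. Then $M_{j_0}=0$ and $M_j\le w(x_j)\to w(y)$. Moreover,
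$$M_{j+1}\ge\Phi_{j+1}(z_j)\ge M_j-r_j\|z_j\|^2+\lambda(r_j-r_{j+1})\mathbf E\|z_j\|_1.$$
Summing over $j$ and using (11), we obtain
$$\lambda\mathbf E\|x-y\|_1\le\lambda\sum_jr_j\mathbf E\|z_j\|_1\le2w(y)+4\Sigma.$$
Together with Steps 3 and 4, this completes the proof. ∎

**Proof of Theorem 3.** If $a=0$, take the identity. If $g(S)=0$, then $S$ is a single point, and a translate of the map described after Theorem 3 works. Otherwise let $\lambda=g(S)/a$ and $T=S+aB_1$. Write each $t\in T$ as $u(t)+v(t)$ with $u(t)\in S$ and $\|v(t)\|_1\le a$.

Fix a nonempty finite $F\subset T$ and $n\ge1$, and let $Q_n$ be the projection onto the first $n$ coordinates. Let $\mathcal C$ be the convex set of all contractions $y:F\to\mathbb R^n$. Let $\mathcal D$ be the set of pairs $(\nu,\zeta)$, where $\nu$ is a probability on $F$ and $\zeta(t)=\mathbf E(G\mathbf 1_{\{\tau_0=t\}})$ for some $F$-valued $\tau_0$ jointly distributed with $G$. Like $\mathcal K$, this set is convex and compact. Define
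$$\Psi(y;\nu,\zeta)=\sum_{t\in F}\Big(\langle\zeta(t),y(t)\rangle+\lambda\nu(t)\|Q_nt-y(t)\|_1\Big).$$

Given $(\nu,\zeta)$, let $\mu$ be the average of $\nu$, the law of $\tau_0$ and the uniform law on $F$. Mixing the given coupling with two independent couplings shows that $\zeta/(3\mu)\in\mathcal K$. Apply Proposition 1 to $Q_nu$ and $Q_nv$. It gives $y\in\mathcal C$ with
$$\Psi(y;\nu,\zeta)\le3\big(w(y)+\lambda\mathbf E\|Q_n\tau-y\|_1\big)\le6K_0g(S).$$
The function $\Psi$ is continuous, convex in $y$ and affine on the compact set $\mathcal D$. By the minimax theorem [14], there is a single $y_{F,n}\in\mathcal C$ such that
$$g(y_{F,n}(F))+\lambda\max_{t\in F}\|Q_nt-y_{F,n}(t)\|_1=\max_{\mathcal D}\Psi(y_{F,n};\cdot)\le7K_0g(S).$$

Put $\rho_{F,n}(t)=Q_nt-y_{F,n}(t)$ on $F$, and $\rho_{F,n}=0$ on $T\setminus F$. These maps take values in $7K_0aB_1$, which is weakly compact in $\ell^2$. By Tychonoff's theorem, a subnet converges weakly at every point to a map $\rho:T\to7K_0aB_1$. Let $\pi(t)=t-\rho(t)$. The norm is weakly lower semicontinuous. So is $g(\{t_1,\dots,t_k\})$, being a convex continuous function of $(t_1,\dots,t_k)$. Hence $\pi$ is a contraction on $T$ and $g(\pi(T))\le7K_0g(S)$.

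It remains to extend $\pi$. The map $\mathrm{id}-\rho$ is a contraction exactly when $f=\rho/2$ is firmly nonexpansive, that is,
$$\|f(s)-f(t)\|_2^2\le\langle f(s)-f(t),s-t\rangle.$$
By [1], a firmly nonexpansive map on a nonempty subset of a Hilbert space has a firmly nonexpansive extension to the whole space, with values in the closed convex hull of the original range. This extends $\rho$ to $\ell^2$ with values in $7K_0aB_1$. ∎

## 3. The problem of other distances

To prove Theorem 4 we average the derivative of a Lipschitz map, an idea which goes back to Lindenstrauss [11]. We show that a weighted derivative of $\mathrm{id}-\pi$ has a large trace on average, but almost none of this trace comes from a certain subspace. The subspace is built from the classical mutually unbiased bases (see [15]).

**Lemma 3.** *Let $d$ be an odd prime, $1\le m\le d$ and $n=2md$. There is an orthogonal projection $P$ of rank $2d$ in $\mathbb R^n$ such that all entries of $N=mP-\mathrm{Id}$ are at most $d^{-1/2}$ in absolute value.*

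**Proof.** Let $\omega$ be a primitive $d$-th root of unity. For each $\alpha=1,\dots,m$, the vectors $d^{-1/2}(\omega^{\alpha k^2+\beta k})_{k\in\mathbb Z_d}$, $\beta\in\mathbb Z_d$, form an orthonormal basis of $\mathbb C^d$. By the formula for Gauss sums, inner products between different bases have modulus $d^{-1/2}$. Adjoining the multiples of these vectors by $\sqrt{-1}$ gives $m$ orthonormal bases of $\mathbb R^{2d}$. Let $mP$ be the real Gram matrix of all $n$ vectors. ∎

**Proof of Theorem 4.** Choose an integer $M$ with $\mathbf E\max_{i\le M}g_i\ge4C+4$. Put $\Lambda=M\log M$ and $A=4C\Lambda$, and let $m\ge10\Lambda^2A^2$ be a multiple of $M$. These numbers depend only on $C$.

It suffices to treat $n=2md$ with $d\ge m$ an odd prime. Indeed, by Bertrand's postulate every large dimension lies between $n$ and $2n$ for such an $n$. Composing $\pi$ with the projection onto $\mathbb R^n$ increases none of the quantities involved.

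Take $P$ and $N$ from Lemma 3, and an orthonormal basis $f_1,\dots,f_{2d}$ of the range of $P$. Define
$$S=\Big\{m\sum_{k\le2d}\xi_kf_k:\ |\xi_k|\le1\Big\},\qquad T=S+2nB_1^n,$$
where $B_1^n=B_1\cap\mathbb R^n$. Then $g(S)\le n$, $b(S)\le n$ and $b(T)\le3n$.

Let $\pi$ be a $C$-decomposition of $T$ and let $\rho=\mathrm{id}-\pi$. We may assume that $L=\mathrm{Lip}_q(\rho)$ is finite. Let $W$ be the closed convex hull of $\pi(T)$, so that $g(W)\le3Cn$. After convolution with an even smooth density of small support, we may assume that $\rho$ is smooth on a neighbourhood of $S+nB_1^n$ and satisfies there
$$\|\rho(t)\|_1\le3Cn,\qquad\|D\rho(t)\|_{q\to q}\le L,\qquad t-\rho(t)\in W.$$

We test $\rho$ at a random point $u+v$. Let $u=m\sum_k\xi_kf_k$, where the $\xi_k$ are independent with density $\frac{15}{16}(1-x^2)^2$ on $[-1,1]$. The function $\chi(x)=4x/(1-x^2)$ satisfies, for smooth $\varphi$,
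$$\mathbf E\varphi'(\xi_k)=\mathbf E\chi(\xi_k)\varphi(\xi_k),\qquad\mathbf E\chi(\xi_k)^2=10.\tag{14}$$
Let $G=(g_1,\dots,g_n)$ be independent of $u$. Split the coordinates into blocks of size $M$, and for $i$ in a block $B$ put
$$\alpha_i=\frac{M^{g_i}}{\sum_{l\in B}M^{g_l}},\qquad v_i=M\alpha_i.$$
Then $\|v\|_1=n$.

The Jacobian $J$ of $v$ with respect to $G$ is block diagonal, with blocks $\Lambda(\operatorname{diag}\alpha-\alpha\alpha^{\mathsf T})$. It is symmetric and its absolute row sums are at most $\Lambda$. So its norm on every $\ell^p$ is at most $\Lambda$. The entropy of $(\alpha_i)_{i\in B}$ is at most $\log M$, which gives $\sum_{i\in B}\alpha_ig_i\ge\max_{i\in B}g_i-1$. By Gaussian integration by parts,
$$\mathbf E\operatorname{tr}J=\mathbf E\langle G,v\rangle\ge(4C+3)n.\tag{15}$$

Let $\eta=v-\rho(u+v)$. Then $\eta\in W-S$ and $\|\eta\|_1\le4Cn$. Define
$$\Theta_i=A\tanh(\eta_i/A),\qquad\Delta=\operatorname{diag}\big(1-\tanh^2(\eta_i/A)\big),\qquad U=J\Delta\,D\rho(u+v).$$
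The map $\eta\mapsto\Theta$ is a contraction. By (1) and another integration by parts,
$$4Cn\ge g(W-S)\ge\mathbf E\langle G,\Theta\rangle=\mathbf E\operatorname{tr}(J\Delta)-\mathbf E\operatorname{tr}U.$$
Since $\tanh^2x\le|x|$, we have $\operatorname{tr}(J\Delta)\ge\operatorname{tr}J-\Lambda\|\eta\|_1/A\ge\operatorname{tr}J-n$. With (15), this gives
$$\mathbf E\operatorname{tr}U\ge2n.\tag{16}$$

On the other hand, $\partial\Theta/\partial\xi_k=-m\Delta\,D\rho(u+v)f_k$, and $J$ does not depend on $\xi_k$. Thus
$$m\operatorname{tr}(UP)=-\sum_k\frac{\partial}{\partial\xi_k}\langle f_k,J\Theta\rangle.$$
By (14) and the choice of $m$,
$$|m\,\mathbf E\operatorname{tr}(UP)|=\Big|\mathbf E\Big\langle\sum_k\chi(\xi_k)f_k,J\Theta\Big\rangle\Big|\le\sqrt{20d}\,\Lambda A\sqrt n\le n.\tag{17}$$
It follows from (16) and (17) that $|\mathbf E\operatorname{tr}(UN)|\ge n$.

Finally, $\|U\|_{q\to q}\le\Lambda L$ and
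$$\operatorname{tr}(UN)=\sum_i\langle e_i,UNe_i\rangle=\sum_i\langle Ne_i,Ue_i\rangle.$$
With $q'$ the exponent conjugate to $q$, Lemma 3 therefore gives
$$n\le\Lambda L\,n\,d^{-1/2}\min\{n^{1/q},n^{1/q'}\}=\Lambda L\sqrt{2m}\;n^{1-|1/2-1/q|}.$$
Hence $L\ge(\Lambda\sqrt{2m})^{-1}n^{|1/2-1/q|}$. It remains to note that $\mathrm{Lip}_q(\pi)\ge L-1$. ∎

The case $q=1$ also shows that the contraction in Theorem 2 must in general be nonlinear (compare Kwapień's question on linear decompositions, [3, Problem 1.3]). Indeed, the set above contains $2nB_1^n$, so an affine $C$-decomposition would have $\mathrm{Lip}_1(\mathrm{id}-\pi)\le3C/2$.

In infinite dimensions a single set excludes all the other distances, whatever the constants.

**Corollary 2.** *There is a symmetric compact convex set $T\subset\ell^2$ with $b(T)\le1$ and the following property. If $\pi:T\to\ell^2$ satisfies $\sup_{t\in T}\|t-\pi(t)\|_1<\infty$ and $g(\pi(T))<\infty$, then $\mathrm{Lip}_q(\pi)=\infty$ for every $q\in[1,\infty]\setminus\{2\}$.*

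**Proof.** Let $T_k\subset\mathbb R^{n_k}$ be given by Theorem 4 for $C_k=k2^k$, with $n_k$ so large that $c(C_k)n_k^{1/k}\ge k$. Rescale it so that $b(T_k)=2^{-k}$. By Khintchine's inequality, $T_k$ has Euclidean radius at most $K2^{-k}$. Place these sets on disjoint blocks of coordinates and let $T$ be their product. Then $T$ is symmetric, compact and convex, and $b(T)\le1$.

Restrict $\pi$ to $T_k$ and project its values onto the $k$-th block. For all large $k$ the result is a $C_k$-decomposition of $T_k$, since $C_kb(T_k)=k$. If also $1/k\le|1/2-1/q|$, Theorem 4 gives $\mathrm{Lip}_q(\pi)\ge k-1$. Let $k\to\infty$. ∎
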